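# When do generalized Lyapunov criteria on stochastic finite-time stability cover new systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Yin and Khoo weakened the classical finite-time condition $\mathcal LW\le -R(W)$ in two ways: by adding a diffusion term governed by a rate function $K$, and by using two Lyapunov functions $U$ and $V$. This paper asks whether the weaker criteria cover any system that the classical one misses for every choice of $W$ and $R$. As in those criteria, Lyapunov functions are time-independent and $C^2$ on the whole space. Suppose that, at zero, $sK'(s)=O(K(s))$ and $K(s)=O(s^\gamma)$ for some $\gamma>1/2$. Then the first criterion covers new systems if and only if $\int_0^1ds/\sqrt{sK(s)}=\infty$. A second explicit integral settles the case without the derivative bound. In particular, power rates give no new system. Two Lyapunov functions behave differently. Let $K(s)=s^\gamma$ with $1/2<\gamma<1$, let the dimension be at least two, and require $\exp(-CV^{-\kappa})\le U\le CV$ near the origin. Then new systems appear if and only if $\kappa\ge(1-\gamma)/2$, and they include one that no single Lyapunov function covers, even with the diffusion term.

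**Keywords:** Finite-time stability; Stochastic nonlinear systems; Strict Lyapunov functions; Multiple Lyapunov functions.

## 1. Introduction

Lyapunov's method is the main tool for studying the stability of stochastic differential equations [1]. Its classical conclusions concern the limit of infinite time. Finite-time stability asks in addition that the trajectories arrive at the equilibrium and remain there.

The deterministic theory of Bhat and Bernstein [2] was carried over to Itô systems by Chen and Jiao [3] and by Yin, Khoo, Man and Yu [4]. Their conditions have the form $\mathcal LW\le -R(W)$, with a general increasing rate $R$ in [3] and a power in [4]. Yu, Yin and Khoo [5] then proved two generalized criteria. In the first, the diffusion of the Lyapunov function can make up for a generator that vanishes. In the second, one function gives stability and another controls the settling time. Later work treats time-varying systems [6,7] and fixed-time stability [8].

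The comparison made in [5] keeps the Lyapunov function fixed: a given $V$ may satisfy the new inequality and violate the old one. This leaves open whether another function satisfies the old inequality for the same system. We know of no work that decides this.

This paper compares the criteria by the systems they cover. The contributions are the following.

1. For rates with $K(s)=O(s^\gamma)$ at zero, $\gamma>1/2$, we give a necessary and sufficient condition for the first generalized criterion to reduce to the classical one (Theorem 1). The sufficiency needs no growth restriction, and the new Lyapunov function is explicit.
2. All the rates and examples listed in [5] turn out to be reducible. A scalar equation with logarithmic coefficients is not.
3. For two Lyapunov functions we prove a reduction theorem under a comparability condition (Theorem 2). For power rates and $U\le CV$, in dimension at least two, we find the exact exponent $\kappa$ at which the bound $U\ge\exp(-CV^{-\kappa})$ stops guaranteeing a reduction (Theorem 3).

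Thus the three criteria are strictly increasing in strength in every dimension $n\ge2$.

Composing a Lyapunov function with a concave function to draw decay from the noise is a classical device [1,9]. It is also known that a stable diffusion need not have a Lyapunov function that is smooth at the origin [1]. The issue here is how much decay can be obtained while keeping that smoothness. The integral that decides it also occurs in Vázquez's strong maximum principle [10], although that result is not used.

Section 2 collects two elementary lemmas. Section 3 proves the threshold for one Lyapunov function, and Section 4 compares it with earlier results. Section 5 treats two Lyapunov functions, Section 6 constructs the system that separates two functions from one, and Section 7 concludes.

**Notations.** $V_x$ is the gradient, written as a row, and $V_{xx}$ is the Hessian. We put $s_+=\max\{s,0\}$ and $s_k=2^{-k}$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $x$ or $k$. A $\mathcal K_\infty$ function is an increasing homeomorphism of $[0,\infty)$.

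## 2. Preliminary results

We study the Itô system
$$dx=f(x)\,dt+g(x)\,dB(t),\qquad x\in\mathbb R^n, \tag{1}$$
where $B$ is an $m$-dimensional Brownian motion, and $f$ and $g$ are continuous and vanish at the origin. Its generator is
$$\mathcal LV=V_xf+\tfrac12\operatorname{Tr}\{g^TV_{xx}g\}. \tag{2}$$
For a scalar $C^2$ function $\phi$,
$$\mathcal L\phi(V)=\phi'(V)\mathcal LV+\tfrac12\phi''(V)|V_xg|^2. \tag{3}$$

A function on $\mathbb R^n$ is *admissible* if it is $C^2$, positive definite and radially unbounded. A *rate* is a $C^1$ function $K:(0,\infty)\to(0,\infty)$ with $K'\ge0$ and $\int_0^1ds/K(s)<\infty$. For the rate $K$ we write
$$\Phi(s)=\int_0^s\frac{dt}{K(t)}.$$
Note that $s/K(s)\le\Phi(s)\to0$ as $s\to0$.

The gradient bound in the first lemma is known as Glaeser's inequality.

**Lemma 1.** If $V\ge0$ is $C^2$ on $\mathbb R^n$ and $V(0)=0$, then $V\le C|x|^2$ and $|V_x|^2\le CV$ for $|x|\le1$.

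**Proof.** Let $M>0$ bound $\|V_{xx}\|$ on $|x|\le2$. Since $V_x(0)=0$, we have $V\le M|x|^2/2$ and $|V_x|\le M|x|$ there. For $|x|\le1$, Taylor's formula gives $0\le V(x-V_x^T/M)\le V(x)-|V_x|^2/(2M)$. ∎

**Lemma 2.** Let $Z_1,Z_2$ be continuous on $|x|\le r$. Suppose that they are $C^2$ with $\mathcal LZ_1>\mathcal LZ_2$ on $0<|x|<r$. If $Z_1\le Z_2$ at the origin and on $|x|=r$, then $Z_1\le Z_2$ on the whole ball.

**Proof.** A negative minimum of $Z_2-Z_1$ would lie in $0<|x|<r$. There the gradient vanishes and the Hessian is positive semidefinite, so $\mathcal L(Z_2-Z_1)\ge0$, a contradiction. ∎

## 3. Reduction theorem for the generalized criterion

We first name the three criteria.

**Definition 1.** System (1) satisfies

- **(C)** if there are an admissible $W$ and a rate $R$ with $\mathcal LW\le-R(W)$ for $x\ne0$;
- **(G)** with rate $K$ if there are an admissible $V$ and $c>0$ such that $\mathcal LV\le0$ and
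$$K(V)\,[cK(V)+\mathcal LV]\le\tfrac12K'(V)|V_xg|^2,\qquad x\ne0; \tag{4}$$
- **(M)** with rate $K$ if there is an admissible $U$ with $\mathcal LU\le0$, and (4) holds for some $c>0$ and some positive definite $V\in C^2(\mathbb R^n)$.

Condition (C) is the classical criterion. Conditions (G) and (M) are the hypotheses of Theorems 1 and 3 of [5], where each is shown to imply stochastic finite-time stability. Clearly (C) implies (G) with $K=R$, and (G) implies (M). By (3), inequality (4) is the same as
$$\mathcal L\Phi(V)\le-c,\qquad x\neq0. \tag{5}$$

**Remark 1.** All three criteria require smoothness at the origin, and our results depend on this. Without it, $W=U+\Phi(V)$ would turn (M) into (C). But the criteria would then be false. For $dx=(|x|^{1/4}+|x|^{3/4})\,dB$ one has $\mathcal L|x|^{1/2}\le-1/8$ off the origin. Yet $1/g^2$ is locally integrable, so some weak solutions leave the origin [11, Section 5.5].

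For a rate $K$, consider the conditions
$$\int_0^1\frac{ds}{\sqrt{sK(s)}}<\infty \tag{6}$$
and
$$\int_0^1N(s)\,ds<\infty,\qquad N(s)=\max_{s\le t\le1}\frac{tK'(t)}{K(t)^2}. \tag{7}$$

**Theorem 1.** Let $K$ be a rate.

(i) If (6) and (7) hold, every system satisfying (G) with rate $K$ satisfies (C). One can take $W=\phi(V)$, where $\phi$ is concave, depends only on $K$, and satisfies $s\le\phi(s)\le Cs$.

(ii) Suppose that (6) or (7) fails, and that $K(s)=O(s^\gamma)$ as $s\to0$ for some $\gamma>1/2$. Then for every $n\ge1$ there is a system, driven by one Brownian motion, that satisfies (G) with rate $K$ and $V=|x|^2$ but does not satisfy (C).

**Remark 2.** If $sK'(s)\le CK(s)$ on $(0,1]$, then $N\le C/K$ and (7) is automatic. This includes every concave rate. Condition (7) matters only for rates that rise in steep steps.

The proof rests on two lemmas. The first builds a classical Lyapunov function.

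**Lemma 3.** Let (G) hold with $V,K,c$. Let $\rho$ be a rate with $\rho(0+)=0$ and
$$I:=\int_0^\infty\frac{\rho'(s)}{K(s)}\,ds<\infty,\qquad \lim_{s\to0}\frac{s\rho(s)K'(s)}{K(s)^2}=0. \tag{8}$$
Define $\phi$ by $\phi(0)=0$ and
$$\phi'(s)=1+\frac{\rho(s)}{K(s)}+\int_s^\infty\frac{\rho'(t)}{K(t)}\,dt. \tag{9}$$
Then $W=\phi(V)$ is admissible, $V\le W\le(1+I)V$, and $\mathcal LW\le-c\rho\big(W/(1+I)\big)$ for $x\ne0$.

**Proof.** Since $K$ is nondecreasing, $\rho(s)/K(s)\le\int_0^s\rho'/K$. Hence $1\le\phi'\le1+I$ and $\phi'(0+)=1+I$. Differentiating (9) gives $\phi''=-\rho K'/K^2$.

Off the origin,
$$W_{xx}=\phi'(V)V_{xx}+\phi''(V)V_x^TV_x.$$
By Lemma 1 and (8), the last term tends to zero as $x\to0$. Thus $W_x$ and $W_{xx}$ extend continuously to the origin, and $W$ is $C^2$.

Finally, (3) and (5) give
$$\mathcal LW=\Big(\phi'(V)-\frac{\rho(V)}{K(V)}\Big)\mathcal LV+\rho(V)\,\mathcal L\Phi(V)\le-c\rho(V).$$
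The claim follows because $V\ge W/(1+I)$. ∎

The second lemma restricts every possible classical Lyapunov function.

**Lemma 4.** Let $Q$ be continuous on $|x|\le1$, with $Q(0)=0$ and $Q\ge|x|^2$. Suppose that on $0<|x|<1$ it is $C^2$ and satisfies
$$\mathcal LQ\ge0,\qquad |Q_xg|^2\le2A(Q),$$
where $A$ is positive and continuous on $(0,\infty)$. If (C) holds with $W$ and $R$, there is $\delta>0$ such that $W\ge\delta Q$ on $|x|\le1$ and
$$\int_0^1\frac{R(\delta s)}{A(s)}\,ds<\infty. \tag{10}$$

**Proof.** Choose $\delta$ with $\delta Q\le W$ on $|x|=1$. By Lemma 2 the same inequality holds in the ball. Hence $\mathcal LW\le-R(\delta Q)$ on the punctured ball.

By Lemma 1, $W\le MQ$ in the ball for some $M$. Let $w_0=\min_{|x|=1}W$. If (10) fails, there is a continuous $\psi\ge0$, compactly supported in $(0,w_0/(2M))$, such that
$$\psi(s)\le\frac{R(\delta s)}{2A(s)},\qquad\int_0^\infty\psi=2M.$$
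Put $z(s)=\int_0^\infty\min\{s,t\}\psi(t)\,dt$. Then $z'\ge0$, $z''=-\psi$, $z\le w_0$, and $z(s)=2Ms$ for small $s$. By (3),
$$\mathcal Lz(Q)\ge-\psi(Q)A(Q)\ge-\tfrac12R(\delta Q)>\mathcal LW.$$
Lemma 2 gives $W\ge z(Q)$. So $W\ge2MQ$ near the origin, a contradiction. ∎

**Proof of Theorem 1.** (i) We construct a rate $\rho$ satisfying (8). Extend $N$ by the constant $N(1)$ for $s>1$, and put
$$h_0(s)=\frac{1+N(s)}{\big(\int_0^s(1+N)\big)^{1/2}},\qquad h(s)=\frac2s\int_{s/2}^sh_0(t)\,dt.$$
By (7), $h_0$ is continuous, nonincreasing and integrable at zero, and $N/h_0\to0$ there. Therefore $h$ is $C^1$ and nonincreasing, with $h_0(s)\le h(s)\le h_0(s/2)$. Define
$$\frac1{\rho(s)}=1+\frac1{\sqrt{sK(s)}}+h(s).$$
By (6), $\rho$ is a rate. Also $\rho\le1$ and $\rho(0+)=0$, and $s\rho K'/K^2\le N/h\to0$.

It remains to show $I<\infty$. We have $\int_1^\infty\rho'/K\le1/K(1)$. Integrating by parts twice and using $\rho\le\sqrt{sK}$,
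$$\int_\epsilon^1\frac{\rho'}K\le\frac1{K(1)}+\int_\epsilon^1\frac{\sqrt s\,K'}{K^{3/2}}\,ds\le\frac1{K(1)}+2\sqrt{\frac{\epsilon}{K(\epsilon)}}+\int_0^1\frac{ds}{\sqrt{sK(s)}}.$$
The right side stays bounded as $\epsilon\to0$. Lemma 3 now proves (i).

(ii) Fix $\lambda\in(3/2,1+\gamma)$. For $u>0$ define $a$ and $b$ by
$$\frac1{a(u)}=\frac{K'(u)}{K(u)^2}+u^{-\lambda},\qquad b(u)=u^{-\lambda}K(u)a(u). \tag{11}$$
With $u=|x|^2$, let
$$f(x)=-\Big(\frac{b(u)}2+\frac{a(u)}{4u}\Big)\frac xu,\qquad g(x)=\sqrt{\frac{a(u)}2}\,\frac xu .$$
Since $a\le u^\lambda$ and $b\le K$, both coefficients tend to zero at the origin. For $V=|x|^2$ we get $\mathcal LV=-b\le0$ and $|V_xg|^2=2a$. Hence
$$\mathcal L\Phi(V)=-\frac bK-\frac{aK'}{K^2}=-1,$$
and (G) holds.

Suppose that (C) also holds. We derive both (6) and (7). Define the scale function $S$ by
$$S(0)=0,\qquad S'(u)=\exp\int_0^ut^{-\lambda}K(t)\,dt.$$
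The integral converges because $\lambda<1+\gamma$. So $S'\ge1$, and $S'$ is bounded on $[0,1]$. For $Q=S(|x|^2)$ we have $\mathcal LQ=-bS'+aS''=0$ and $|Q_xg|^2=2aS'^2$. Lemma 4, with the substitution $s=S(u)$, gives $W\ge\delta|x|^2$ on the unit ball and
$$\int_0^1R(\delta u)\frac{K'(u)}{K(u)^2}\,du\le\int_0^1\frac{R(\delta u)}{a(u)}\,du<\infty. \tag{12}$$

Let $d_0=1/K(1)$ and $d_k=1/K(s_k)-1/K(s_{k-1})$ for $k\ge1$. By (12), $\sum R(\delta s_k)d_k<\infty$. Since $R$ is a rate, $\sum s_k/R(\delta s_k)<\infty$. The Cauchy–Schwarz inequality gives $\sum\sqrt{s_kd_k}<\infty$. As $1/K(s_k)=\sum_{j\le k}d_j$,
$$\int_0^1\frac{ds}{\sqrt{sK(s)}}\le\sum_{k\ge1}\sqrt{\frac{s_k}{K(s_k)}}\le\sum_{k\ge1}\sum_{j=0}^k2^{-(k-j)/2}\sqrt{s_jd_j}<\infty.$$
This is (6).

Since $W$ is $C^2$, for $0<u\le1$ we also have
$$R(\delta u)\le|\mathcal LW|\le C(|x||f|+|g|^2)\le C\frac{a(u)}u\big(1+u^{1-\lambda}K(u)\big)\le C\frac{a(u)}u .$$
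Thus $uK'(u)/K(u)^2\le u/a(u)\le C/R(\delta u)$. The last function is nonincreasing, so $N(s)\le C/R(\delta s)$. This gives (7) and completes the proof. ∎

**Remark 3.** The growth restriction in (ii) excludes no system. If (G) holds with $K$, it holds with the rate $\tilde K$ given by $1/\tilde K=1/K+s^{-2/3}$, because $\mathcal LV^{1/3}\le0$. Here $\tilde K\le s^{2/3}$, and each of (6) and (7) holds for $\tilde K$ exactly when it holds for $K$.

**Remark 4.** No system satisfies (M) with $K(s)=s^\gamma$ and $\gamma\le1/2$. In that case $\Phi(V)\le C|x|$ near the origin. Given $\epsilon>0$, take a ball on which $|f|<\epsilon c$. For large $M$, Lemma 2 gives $x_1\le\epsilon\Phi(V)+MU$ on that ball. Letting $x\to0$ along the positive $x_1$-axis gives $1\le C\epsilon$ for every $\epsilon$, which is impossible.

## 4. Comparisons with the existing results

The rates proposed in [5, Remarks 4 and 7] are powers and sums of two powers. Lemma 3 applies to them directly.

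**Corollary 1.** Let $0<\gamma<\gamma'<1$.

(a) If (G) holds with $K(s)=s^\gamma$, there are an admissible $W$ and $c'>0$ with
$$\mathcal LW\le-c'\Big(\frac W{1+W}\Big)^{\gamma'}.$$

(b) If (G) holds with $K(s)=s^\gamma+s^p$, $p\ge1$, then for each $p'\in[\gamma',p)$ there are an admissible $W$ and $c'>0$ with
$$\mathcal LW\le-c'(W^{\gamma'}+W^{p'}).$$

In both cases $V\le W\le CV$.

**Proof.** Condition (8) holds for $\rho=(s/(1+s))^{\gamma'}$ in (a), and for $\rho=s^{\gamma'}+s^{p'}$ in (b). ∎

Lemma 4 gives a test in the opposite direction, stated in terms of the coefficients.

**Corollary 2.** Suppose that $\mathcal L|x|^2\ge0$ and $|x^Tg(x)|\le|x|\sigma(|x|)$ for $0<|x|<1$, where $\sigma$ is positive and continuous on $(0,\infty)$. If $\int_0^1dr/\sigma(r)=\infty$, then (C) fails.

**Proof.** Take $Q=|x|^2$ and $A(s)=2s\sigma(\sqrt s)^2$. If (C) held, (10) and the Cauchy–Schwarz inequality would give $\sqrt2\int_0^1dr/\sigma(r)=\int_0^1ds/\sqrt{A(s)}<\infty$. ∎

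These corollaries locate the gain of (G) over the earlier criteria.

**(I)** With the rates listed in [5], condition (G) covers no system outside (C). This applies to all three examples of [5]. Its Examples 1 and 2 satisfy (G) with a power rate, and its Example 3 does so with $V=x^2$. By Corollary 1(b), the two-power form used for fixed-time stability is retained when $p>1$. We do not claim that the reduction retains the numerical settling-time bound of [5].

**(II)** Close to the limit of integrability of $1/K$, condition (G) does cover new systems, as Example 1 shows.

**Example 1.** Let $\ell(s)=\log(e+1/s)$ and $p>1$, and consider
$$dx=-\tfrac12x\,\ell(x^2)^p\,dt+x\,\ell(x^2)^{p/2}\,dB. \tag{13}$$
For $V=x^2$ we have $\mathcal LV=0$ and $|V_xg|^2=2A(V)$, where $A(s)=2s^2\ell(s)^p$. Define $K$ by $1/K(s)=\int_s^\infty dt/A(t)$.

As $s\to0$, $K(s)\sim2s\ell(s)^p$ and $sK'/K=sK/A\to1$. Thus $K$ is a rate, and $\mathcal L\Phi(V)=-1$. So (13) satisfies (G) for every $p>1$. By Theorem 1(i) and Corollary 2, it satisfies (C) if and only if $p>2$.

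**Example 2.** Consider
$$dx=-\tfrac12x^{1/3}dt+x^{2/3}dB, \tag{14}$$
which is simulated in [5], together with the planar system in [5, Example 2]. For both, $V=|x|^2$ satisfies $\mathcal LV=0$ and $|V_xg|^2\ge2^{-2/3}V^{5/3}$. The function
$$W=V+\int_0^V\frac{ds}{1+s^{1/6}}$$
is admissible, and $V\le W\le2V$. By (3),
$$\mathcal LW\le-\frac{V^{5/6}}{20(1+V^{1/6})^2}.$$
This is an explicit certificate for (C).

For (14), however, the rate cannot be a single power as in [4]. Suppose that $\mathcal LW\le-cW^\gamma$ for an admissible $W$ and some $0<\gamma<1$. Lemma 4 gives $\gamma>2/3$.

On the other hand, $w(u)=W(\sqrt u)$ satisfies $2u^{5/3}w''\le-cw^\gamma$. It is therefore concave and nondecreasing, and
$$\frac{w(u)}u\ge w'(u)\ge\frac c2\,w(u)^\gamma\int_u^\infty t^{-5/3}dt.$$
Hence $w(u)^{1-\gamma}\ge\frac{3c}4u^{1/3}$. Since $w(u)\le w(1)u$ for $u\ge1$, this forces $\gamma\le2/3$. Thus Corollary 1 of [5] does go beyond the power criterion of [4], because one exponent cannot serve both at zero and at infinity.

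## 5. Reduction of the multiple Lyapunov functions-based criterion

Under (M), the functions $U$ and $V$ may have unrelated level sets, so the substitution (9) is not available. We combine them on each dyadic shell of $U$ instead.

**Theorem 2.** Let (M) hold with $U,V,K,c$, and let $sK'(s)\le CK(s)$ on $(0,1]$. Suppose that $U\le V\le\nu(U)$ near the origin, where $\nu\in\mathcal K_\infty$, $\nu(s)\ge s$, and
$$\int_0^1\big[\Phi(\nu(s))-\Phi(s/2)\big]^{1/2}\,\frac{ds}s<\infty. \tag{15}$$
Then (C) holds.

**Proof.** *Step 1: the shells.* Put
$$\omega_k=\Phi(\nu(8s_k))-\Phi(s_k/8).$$
For $s\in[s_j,2s_j]$, the bracket in (15) is at least $\Phi(\nu(s_j))-\Phi(s_j)$, and also at least $s_j/(2K(2s_j))$. So the square roots of both sequences are summable. Since
$$\omega_k\le\Phi(\nu(s_{k-3}))-\Phi(s_{k-3})+64s_{k+3}/K(s_{k+3}),$$
we obtain $\sum\sqrt{\omega_k}<\infty$.

Choose $k_0$ so that $\nu(8s_{k_0})\le1$, and so that $|x|\le1$ and $U\le V\le\nu(U)$ on $\{U\le8s_{k_0}\}$. For $k\ge k_0$ let
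$$D_k=\{s_k/4\le U\le8s_k\},\qquad Y_k=\frac{\Phi(V)-\Phi(s_k/8)}{\omega_k}.$$
On $D_k$ we have $0\le Y_k\le1$, $V\ge s_k/4$, and
$$\frac{V}{2K(V)}\le\Phi(V)-\Phi(V/2)\le\omega_k.$$
By Lemma 1 and the bound on $sK'$, the gradient of $\Phi(V)$ is at most $C\sqrt V/K(V)$ in norm, and its Hessian is at most $C/K(V)$. Consequently, on $D_k$, both $Y_k$ and $U/s_k$ have gradients bounded by $Cs_k^{-1/2}$ and Hessians bounded by $C/s_k$.

*Step 2: one function for each shell.* Mollify $\min\{5p,\ p+y+2,\ 6\}$ on $\mathbb R^2$ with an even nonnegative kernel of small support. The result $H(p,y)$ is smooth, concave and nondecreasing in each variable, and $H\le5p$. For $y$ near $[0,1]$, it equals $5p$ near $p\le1/4$, equals $p+y+2$ near $1\le p\le2$, and equals $6$ near $p\ge8$. Define
$$W_k=\begin{cases}5U,&U<s_k/4,\\ s_kH(U/s_k,Y_k),&x\in D_k,\\ 6s_k,&U>8s_k.\end{cases}$$
Then $W_k$ is $C^2$ and $0\le W_k\le5U$. By Step 1, $W_k$ and its first two derivatives are bounded uniformly in $k$.

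On $D_k$, the concavity of $H$ gives $\mathcal LW_k\le H_p\mathcal LU+s_kH_y\mathcal LY_k$. Hence $\mathcal LW_k\le0$ everywhere, and
$$\mathcal LW_k\le-cs_k/\omega_k\quad\text{on }\{s_k\le U\le2s_k\}. \tag{16}$$

For $k=k_0$ only, redefine $W_k$ as $U+s_k(Y_k+2)$ on all of $\{U\ge s_k\}$. This function is still $C^2$ and bounded below, and it satisfies (16) on that whole set.

*Step 3: summation.* Let
$$W=MU+\sum_{k\ge k_0}\sqrt{\omega_k}\,W_k.$$
The terms with $k>k_0$ form a series that converges uniformly with two derivatives. For large $M$ we have $W\ge U$, so $W$ is admissible. Also $W\le C_1U$ on $\{U\le s_{k_0}\}$ for some $C_1$. Define $\rho$ by
$$\frac c{\rho(s)}=\frac{\sqrt{\omega_{k_0}}}{s_{k_0}}+\sum_{k\ge k_0}\frac{\sqrt{\omega_k}}{s_k}\,e^{2-s/s_k}.$$
The right side is smooth, decreasing and integrable at zero, so $\rho$ is a rate. By (16), $\mathcal LW\le-\rho(U)$ on $\{0<U\le s_{k_0}\}$, and $\mathcal LW\le-\sup\rho$ on $\{U\ge s_{k_0}\}$. Thus (C) holds with $R(s)=\rho(s/C_1)$. ∎

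**Remark 5.** For $\nu(s)=Cs$, condition (15) is equivalent to (6). So, for the rates in Theorem 2, two comparable Lyapunov functions are reducible under the same condition as one.

For power rates, Theorem 2 allows $U$ to be far flatter than $V$. The next result shows that the exponent it allows is exact. By Remark 4, only $\gamma>1/2$ needs to be considered.

**Theorem 3.** Let $n\ge2$, $1/2<\gamma<1$ and $\kappa>0$. Consider the systems on $\mathbb R^n$ that satisfy (M) with $K(s)=s^\gamma$ and, for some $C$,
$$\exp(-CV^{-\kappa})\le U\le CV\quad\text{near the origin}. \tag{17}$$

(i) If $\kappa<(1-\gamma)/2$, all these systems satisfy (C).

(ii) If $\kappa\ge(1-\gamma)/2$, one of them, with $V=|x|^2$ and one Brownian motion, fails (G) for every admissible function and every rate. In particular, it fails (C).

**Proof.** (i) Divide $U$ by a constant so that $U\le V$ near the origin. By (17), we can take $\nu(s)=C(\log(1/s))^{-1/\kappa}$ for small $s$. Then
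$$\sqrt{\Phi(\nu(s))}=C(\log(1/s))^{-(1-\gamma)/(2\kappa)},$$
and $(1-\gamma)/(2\kappa)>1$. So (15) holds and Theorem 2 applies.

Part (ii) is proved in Section 6. ∎

## 6. A separating example

It suffices to treat $\kappa=(1-\gamma)/2$. Put $\beta=2(1-\gamma)\in(0,1)$.

The system has alternating bands with and without noise. In the noiseless bands, (G) forces a Lyapunov function to decrease by a definite amount. The noisy bands bound the sum of these decreases, and we show that the two requirements conflict.

**Step 1: the system.** Write $x=(x_1,z)$ with $z\in\mathbb R^{n-1}$, and let $y=|z|$. Where $x_1>0$ and $y>0$, set
$$u=x_1^2,\qquad\theta=\log(u/y).$$
For $k\ge1$ let $y_k=k^{-2/\beta}$ and $u_k=y_ke^{-2k}$. Let $\eta(\theta)=2\sin^2(\pi\theta)$, and define
$$\alpha(x)=4k\,\eta(\theta)\,(1-u/u_k)_+^2\quad\text{if }x_1>0,\ y>0,\ -2k\le\theta\le1-2k.$$
Put $\alpha=0$ at all other points. The coefficients are
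$$f=-|x|^{-\beta}\begin{pmatrix}\operatorname{sgn}(x_1)(|x_1|-y)_++\alpha x_1/4\\ z\end{pmatrix},\qquad g=\sqrt{2\alpha}\,|x|^{-\beta/2}\begin{pmatrix}x_1/2\\ z\end{pmatrix}. \tag{18}$$

Where $\alpha>0$ in the $k$th band, we have $x_1\le e^{-k}$ and $y\le y_k$. These sets shrink to the origin, so $\alpha$ is continuous off the origin. On them,
$$\alpha\le8k\le8\min\{\log(1/x_1),\,y^{-\beta/2}\}.$$
It follows that $f$ and $g$ tend to zero at the origin.

Let $\mathcal L_0$ be the first-order operator obtained by setting $\alpha=0$ in (18). For a $C^2$ function $W$ and a unit vector $\xi\in\mathbb R^{n-1}$, write $w(\theta,u)=W(\sqrt u,ue^{-\theta}\xi)$. The chain rule gives
$$\mathcal LW=\mathcal L_0W+|x|^{-\beta}\alpha u^2w_{uu},\qquad\text{and}\qquad \mathcal L_0W=|x|^{-\beta}w_\theta\ \text{ if }u\ge e^{2\theta}. \tag{19}$$
The condition $u\ge e^{2\theta}$ means $y\ge x_1$.

**Step 2: condition (M) holds.** Let $V=|x|^2$, so that $\Phi(V)=(2/\beta)|x|^\beta$. Then
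$$\mathcal L_0\Phi(V)=-2|x|^{-2}\big(y^2+|x_1|(|x_1|-y)_+\big)\le-1.$$
For fixed $\theta$, the function $|x|=\sqrt{u(1+ue^{-2\theta})}$ is concave in $u$, and hence so is $|x|^\beta$. By (19), inequality (5) holds with $c=1$.

Next let
$$U=x_1^2+\big(q(y)-x_1^2\big)_+^3,\qquad q(y)=y^2\exp(-2y^{-\beta/2}).$$
This function is $C^2$. It satisfies $U\ge x_1^2$ and $U\ge\min\{q/2,(q/2)^3\}$, so it is admissible. Near the origin,
$$\exp(-C|x|^{-\beta/2})\le U\le|x|^2,$$
which is (17).

Where $\alpha>0$ in the $k$th band, we have $y\le1$ and $k\le y^{-\beta/2}$, so $x_1^2\ge ye^{-2k}\ge q(y)$. There are now two cases.

- If $x_1^2\ge q(y)$, the cubic term in $U$ vanishes with its first two derivatives. Then $\mathcal LU=\mathcal L_0(x_1^2)\le0$ by (19).
- If $x_1^2<q(y)$, then $\alpha=0$ and $|x_1|<y$. Hence $\mathcal LU=-3(q-x_1^2)^2\,yq'(y)\,|x|^{-\beta}\le0$.

Thus (M) holds.

**Step 3: an estimate across a noisy band.** Suppose that (G) holds with an admissible $W$, a rate $R$ and a constant $c$. Fix $\xi$ and define $w$ as above. From now on $k$ is large. Put
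$$t_k=\frac{e^{2-4k}}{u_k}=k^{2/\beta}e^{2-2k},\qquad m_k=\min_{u_k/2\le u\le u_k}\frac{w(1-2k,u)}u>0.$$
Let $v=u/u_k$, and consider the rectangle $-2k\le\theta\le1-2k$, $t_k\le v\le1$. On it $u\ge e^{2\theta}$. So $\mathcal LW\le0$ and (19) give $Pw\le0$, where
$$P=\partial_\theta+4k\,\eta(\theta)\,v^2(1-v)^2\,\partial_v^2.$$

We use the standard eigenfunction $\varphi(v)=\sqrt{v(1-v)}$, which satisfies $v^2(1-v)^2\varphi''=-\varphi/4$. The function
$$\zeta=m_ku_k\Big[v-t_k-\varphi(v)\exp\Big(-k\int_\theta^{1-2k}\eta\Big)\Big]$$
solves $P\zeta=0$ for $v<1$. Moreover, $\zeta\le w$ on three sides of the rectangle:

- On $v=t_k$, we have $\zeta\le0$.
- On $\theta=1-2k$, we have $\zeta\le0$ for $v\le1/2$, and $\zeta\le m_ku\le w$ for $v\ge1/2$.
- On $v=1$, the inequality $Pw\le0$ reads $w_\theta\le0$, so $w\ge m_ku_k\ge\zeta$.

For $\epsilon>0$, let $Z=w-\zeta+\epsilon(1-2k-\theta)$. At a minimum of $Z$ off these three sides we would have $Z_\theta\ge0$ and $Z_{vv}\ge0$, whereas $PZ\le-\epsilon$. Thus $Z\ge0$. Letting $\epsilon\to0$ gives $w\ge\zeta$ on the rectangle.

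Since $\eta$ has integral one over the band and $e^{-k}\le\sqrt{t_k}$, we conclude that
$$w(-2k,u)\ge m_ku_k\big(v-t_k-\sqrt{t_kv}\big),\qquad t_k\le v\le1. \tag{20}$$

Take $v=4t_k$ in (20). The right side is $m_ku/4$, and at this point $|x|^2=(1+4e^2)u$. By Lemma 1, the left side is at most $Cu$. Therefore
$$\sup_km_k<\infty. \tag{21}$$

**Step 4: the noiseless bands.** Let $u_{k+1}/2\le u\le u_{k+1}$. Since $u_{k+1}/u_k\to e^{-2}$, we have $1/16\le v\le1$ for large $k$. Then (20) gives
$$w(-2k,u)\ge(1-\epsilon_k)m_ku,\qquad \epsilon_k=16t_k+4\sqrt{t_k},$$
and $\sum\epsilon_k<\infty$.

For this $u$ and $-2k-1\le\theta\le-2k$, we have $g=0$, $u\ge e^{2\theta}$ and $y\ge y_k/16$. Where $g=0$, condition (G) says that $\mathcal LW\le-cR(W)$. By (19),
$$w_\theta\le-c|x|^\beta R(w)\le-\frac{c}{16k^2}R(w).$$
Integrate over this interval, divide by $u$, and minimize over $u$. This gives
$$m_{k+1}\ge(1-\epsilon_k)m_k+\frac{c}{16k^2u_k}\,R\Big(\frac{(1-\epsilon_k)m_ku_k}{16}\Big). \tag{22}$$

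Dropping the last term shows that $m_k$ is bounded away from zero. So the argument of $R$ in (22) is at least $\delta u_k$ for some $\delta>0$. Summing (22) and using (21), we obtain
$$\sum_k\frac{R(\delta u_k)}{k^2u_k}<\infty.$$
The intervals $[u_k/2,u_k]$ are disjoint and $R$ is a rate, so also
$$\sum_k\frac{u_k}{R(\delta u_k)}<\infty.$$
By the Cauchy–Schwarz inequality, these two bounds imply $\sum1/k<\infty$. This contradiction shows that (G) fails, and proves Theorem 3(ii). ∎

## 7. Conclusion

With time-independent Lyapunov functions that are $C^2$ on the whole space, the classical, generalized and two-function criteria cover strictly increasing classes of systems in every dimension $n\ge2$. The first inclusion is strict in dimension one as well.

For rates with $K(s)=O(s^\gamma)$ at zero, $\gamma>1/2$, the diffusion term can always be removed exactly when (6) and (7) hold. For power rates, $n\ge2$ and the bounds (17), the second Lyapunov function can always be removed exactly when $\kappa<(1-\gamma)/2$. We have not determined whether (M) is stronger than (G) for scalar systems.
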